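# Selective Inference without a Holdout: Three Machines Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression dataset is spread over several machines, each machine can select predictors from its own rows, and inference should be valid given what the machines selected. On one machine this requirement is expensive: exact intervals after the Lasso have infinite expected length, and their typical length can grow like the square root of the number $p$ of predictors. The standard remedies withhold data from selection or add noise to it. We show that distributing the data is itself a remedy. Suppose that three or more machines run the Lasso on all of their data, in a Gaussian linear model with well-conditioned designs. Then the exact conditional interval for a coefficient has expected length within a constant factor of the unadjusted interval. The constant depends neither on $p$ nor on the signal, and no sparsity is needed. Three is the smallest such number: with two machines, every conditionally valid method can lose a factor of order $\sqrt{\log p}$. We also find the sharp cost of choosing the target after selection, and we treat sparse regression with more predictors than samples.

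## 1 Introduction

Hospitals, laboratories and data centers often hold different rows of the same regression problem. A simple way to build a joint model is to let every site select predictors and to combine the selections by a union or a vote. Least squares intervals in the resulting model ignore the search that produced it, and they can undercover badly.

Conditional selective inference corrects for the search by conditioning on its outcome (Lee et al., 2016; Fithian et al., 2014). Its main weakness is length. If one Lasso fit uses all the data, the exact interval has infinite expected length (Kivaranovic and Leeb, 2021). In large problems even its median length diverges (Ota, 2026). Much of the literature therefore weakens the selection step, by reserving samples or by injecting noise.

Liu and Panigrahi (2023) introduced selective inference for distributed data. They observed that a Lasso fit on one machine behaves like a randomized fit on the pooled data, and they used this to construct an approximate selective likelihood. Their construction still needs a holdout, which is kept at the central machine. Without the holdout, the covariance of their randomization is singular.

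We prove that this singular randomization is already sufficient once there are three machines. Every observation may take part in selection, and no noise is added. The exact conditional interval then has the same order of expected length as the interval that ignores selection, in every dimension. With one or two machines, no method has this property.

Section 2 states the problem and reviews earlier work. Section 3 describes the interval, and Section 4 gives the upper and lower bounds. Section 5 adapts the upper bound to sparse problems, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem setup and background

### 2.1 Setup

Machine $k\in[K]=\{1,\dots,K\}$ observes
$$Y^{(k)}=X^{(k)}\beta+\varepsilon^{(k)},\qquad \beta\in\mathbb R^p .$$
The designs are fixed and may differ across machines. The errors are independent Gaussian variables with a known variance, which we scale to one. For a fixed penalty $\lambda>0$, machine $k$ computes
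$$\widehat\beta^{(k)}=\operatorname*{argmin}_{b}\ \tfrac12\|Y^{(k)}-X^{(k)}b\|^2+\lambda\|b\|_1 .$$
The outcome of selection is the collection of sign vectors
$$M=\big(\operatorname{sign}\widehat\beta^{(k)}\big)_{k\in[K]}\in\{-1,0,1\}^{pK}.$$
We write
$$\Sigma_k=X^{(k)\top}X^{(k)},\qquad x_k=X^{(k)\top}Y^{(k)},\qquad \xi_k=x_k-\Sigma_k\beta,\qquad S=\sum_k x_k .$$
An unmarked norm is Euclidean for vectors and Frobenius for arrays.

### 2.2 Problem

The central machine has no data of its own. It chooses three objects, each an arbitrary function of $M$:

- a selected set $E\subseteq[p]$, such as the union of the local supports;
- a working model $F\subseteq[p]$, such as the selected model $F=E$ or the full model $F=[p]$;
- a target $\psi=\eta^\top\beta$, where $\eta\ne0$ is supported in $F$.

An interval $\mathcal C$ is *conditionally valid* if, for every outcome,
$$\mathbb P_\beta(\psi\in\mathcal C\mid M)\ge1-\alpha\qquad\text{whenever }\operatorname{supp}\beta\subseteq F. \tag{1}$$
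This raises two questions.

1. Can an interval satisfying (1) be about as short as the unadjusted least squares interval, however large $p$ is?
2. If so, how many machines are needed?

### 2.3 Some background

For $K=1$, the exact interval inverts a Gaussian law truncated to a segment (Lee et al., 2016). It is long whenever the observation lies near an end of the segment, and the segment shrinks as constraints accumulate.

Ota (2026) quantifies this for Gaussian designs with $p$ proportional to the sample size $n$. For a typical selected projection coefficient, the exact interval is longer than the unadjusted one by a factor of order $\sqrt n$. No method valid given the active set and signs improves this order. Ota also shows that dropping the signs and allowing conservative coverage permits expected length $O(\log n)$ when $p/n$ has a limit below one.

If a fraction $\rho_0$ of the data is withheld from selection, the inflation is at most $\rho_0^{-1/2}$ in the setting of Kivaranovic and Leeb (2024). A similar bound holds for the randomized selection of Tian and Taylor (2018). These bounds diverge as the holdout or the noise disappears.

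The same degeneracy occurs in Liu and Panigrahi (2023). If machine $k$ holds a fraction $\rho_k$ of the samples, their randomization covariance has the Kronecker factor $\operatorname{diag}(\rho_k^{-1})-\mathbf 1\mathbf 1^\top$. This matrix is singular exactly when $\rho_0=1-\sum_k\rho_k$ vanishes, which is the case studied here.

### 2.4 Contributions and other related work

We make three contributions. First, for $K\ge3$ we bound the expected length of the exact interval uniformly in $p$ and $\beta$. Second, we bound its length given each individual selection outcome. This shows that an arbitrary target chosen after selection costs at most a factor of order $\sqrt{\log p}$. Third, we prove that both the threshold $K=3$ and this logarithmic factor are necessary, for all conditionally valid methods.

The closest mathematical precedent is Proposition 4.1 of Bobkov, Chistyakov and Götze (2014). It states that a sum of three independent real variables with densities of bounded variation has finite Fisher information. Their bound is in terms of total variations. The total variation of the uniform density on a unit cube in direction $\eta$ is $2\|\eta\|_1$, so bounds of that form grow with $p$. Our task is to remove the dimension, for correlated designs and for selection regions that differ across machines.

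We borrow several ideas. The interval itself is the exponential family construction of Fithian et al. (2014). The joint density of the Lasso and its subgradient appears in Zhou (2014) and Tian Harris et al. (2016). Integration by parts with weights that vanish at a boundary is standard for truncated distributions (Hyvärinen, 2007; Liu, Kanamori and Williams, 2022). Our successive correction of a residual resembles the decorrelation scheme of Deshpande et al. (2018). Decoupling a quadratic interaction with an auxiliary Gaussian is a classical device, which we use in the manner of Bauerschmidt and Bodineau (2019).

## 3 Selective inference without a holdout

### 3.1 Communication with the central machine

Machine $k$ sends its sign vector, $x_k$ and $\Sigma_k$. This takes one exchange of $O(p^2)$ numbers. The selection event of machine $k$ is a polyhedron in $x_k$ determined by $\Sigma_k$, $\lambda$ and the signs. The central machine therefore needs no individual records.

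### 3.2 Merging information from local machines

Given $M$, the $x_k$ are independent Gaussian vectors restricted to polyhedra. If $\operatorname{supp}\beta\subseteq F$, the conditional density of $S_F$ is proportional to $e^{\beta_F^\top s}\pi^0_M(s)$, where $\pi_M^0$ is its conditional density at $\beta=0$. By Prékopa's theorem, $\pi^0_M$ is log-concave.

Regard $\eta$ as a vector in $\mathbb R^F$ and write $S_F=U\eta+Z$ with $Z\perp\eta$. Given $(M,Z)$, the distribution function of $U$ is
$$\Pi_\psi(u)=\frac{\int_{-\infty}^u e^{\psi v}\pi^0_M(v\eta+Z)\,dv}{\int_{-\infty}^{\infty} e^{\psi v}\pi^0_M(v\eta+Z)\,dv}.$$
Thus $\Pi_\psi(U)$ is uniform, and the following interval satisfies (1) with equality.

> **Algorithm 1.**
> **Step 1.** Each machine runs the Lasso on all of its data and sends the summaries in Section 3.1.
> **Step 2.** The central machine chooses $E$, $F$ and $\eta$ from $M$.
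> **Step 3.** It reports $\mathcal C=\{\psi':\ \alpha/2\le\Pi_{\psi'}(U)\le1-\alpha/2\}$.

Nuisance parameters are removed by conditioning on the *pooled* statistic $Z$. The local statistics remain free to move, so one machine can compensate when another is near the boundary of its selection event.

## 4 Theory

**Assumption 1.** For some $\kappa\ge1$, we have $\lambda\ge1/\kappa$ and $\kappa^{-1}I\preceq\Sigma_k\preceq I$ for all $k$.

The upper bound on $\Sigma_k$ only fixes the units of the predictors. In these units the unadjusted interval has length at least $2z_{1-\alpha/2}\|\eta\|/\sqrt K$. Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change between occurrences. We put $L_\alpha=\log(8/\alpha)$.

### 4.1 Three or more machines

Let $\pi_M$ be the density of $S$ given $M$ under the true $\beta$. Its Fisher information for translations is
$$\mathcal J(M)=\int\frac{\nabla\pi_M\,\nabla\pi_M^\top}{\pi_M},$$
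where the derivative is weak. For $K=1$ the density has jumps, and this information is infinite. Large values of $\mathcal J$ are unfavorable: it should not be confused with the information about $\beta$.

We measure local selection bias by
$$\Lambda_k=1+\|\mathbb E[\xi_k\mid M]\|_\infty+\|\mathbb E[\Sigma_k^{-1}\xi_k\mid M]\|_\infty,\qquad \Lambda^2=\frac1K\sum_k\Lambda_k^2 .$$
Here $\Sigma_k^{-1}\xi_k$ is the error of the local least squares estimator.

**Theorem 1.** *Let $K\ge3$ and let Assumption 1 hold. For every $p$ and every $\beta\in\mathbb R^p$:*

*(i) $\mathbb E\,\mathcal J(M)\preceq CK^{-1}I$.*

*(ii) For every selection outcome, $\mathcal J(M)\preceq CK^{-1}\Lambda^2I$. Moreover, $\mathbb E\Lambda^2\le C\log(2p)$.*

The proof, in Appendix A.1, moves $S$ in direction $\eta$ without pushing any $x_k$ out of its selection region. One machine carries out the motion except in a thin layer near its boundary, and passes the remainder to the next machine. Thinning the layer by a factor $\theta$ reduces the squared remainder by about $\theta$ at each machine, but raises the cost of moving by $\theta^{-2}$. A round through $K$ machines therefore multiplies the cost by about $\theta^{K-2}$. The costs of successive rounds are summable when $K\ge3$.

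The next result converts information into length.

**Proposition 2.** *Fix an outcome with $\operatorname{supp}\beta\subseteq F$, and suppose that $J=\eta^\top\mathcal J(M)\eta$ is finite. The interval of Algorithm 1 satisfies, for all $u>0$,*
$$\mathbb P(|\mathcal C|>2L_\alpha u\mid M)\le 2J/u^2,\qquad \mathbb E[\,|\mathcal C|\mid M]\le6L_\alpha\sqrt J .$$
*In addition, $\widehat\psi=-\partial_\eta\log\pi_M^0(S_F)$ is conditionally unbiased for $\psi$, with conditional variance at most $J$.*

In the next statement, length is counted as zero if no interval is reported or if $\operatorname{supp}\beta\not\subseteq F$. The second exception never occurs for $F=[p]$.

**Corollary 3.** *Under the conditions of Theorem 1, the following hold for every $\beta$.*

*(i) If $\eta$ is fixed, then $\mathbb E|\mathcal C|\le CL_\alpha\|\eta\|/\sqrt K$.*

*(ii) If $\eta$ is any function of $M$, then $\mathbb E\big[|\mathcal C|/\|\eta\|\big]\le CL_\alpha\sqrt{\log(2p)/K}$.*

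*(iii) Let $F=[p]$ and $\bar\Sigma=\sum_k\Sigma_k$. Let $\mathcal C_j$, $j\in E$, be the intervals for the entries of the projection parameter $\bar\Sigma_{E,E}^{-1}\bar\Sigma_{E,\cdot}\,\beta$. Then*
$$\mathbb E\sum_{j\in E}|\mathcal C_j|\le CL_\alpha\sqrt{p\,\mathbb E|E|/K}.$$

Both results are proved in Appendix A.2. Part (i) includes the coefficient $\beta_j$ in the selected model, for which $\eta=e_j$ and $F=E$.

Part (iii) concerns the targets studied by Ota (2026). Take a Gaussian design in which $p/n$ has a limit below $1/3$, and divide its rows into three equal folds. Assumption 1 then holds with probability tending to one. When the selected set has size proportional to $p$, a typical interval is inflated by a bounded factor. For a single Lasso fit on the same rows, which is a different selection rule, the factor is of order $\sqrt n$.

### 4.2 Lower bounds

The following bounds apply to every conditionally valid interval, including conservative intervals that use all the raw data.

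**Theorem 4.** *Let $\Sigma_k=I$ for all $k$ and $F=[p]$. Fix $\alpha<1/2$, $\epsilon>0$ and $K$. There is $c>0$ such that, for all large $p$, every interval satisfying (1) obeys the stated bound with probability at least $1-2\alpha-\epsilon$ at $\beta=0$.*

*(i) If $K=1$, $\lambda=1$ and $\eta=p^{-1/2}\mathbf 1$, then $|\mathcal C|\ge c\sqrt p$.*

*(ii) If $K=2$, with the same $\lambda$ and $\eta$, then $|\mathcal C|\ge c\sqrt{\log p}$.*

*(iii) For any $K$, with a suitable $\lambda\ge1$ and a suitable target $\beta_{j(M)}$, we have $|\mathcal C|\ge c\sqrt{\log p}$.*

Parts (i) and (ii) show that Corollary 3(i) requires three machines. Part (i) has the order found by Ota for random designs and is included for comparison. Part (iii) shows that the dependence on $p$ in Corollary 3(ii) is sharp. Appendix B contains the proof. It also transfers (i) and (ii) to a single fixed coefficient in a correlated design.

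## 5 More predictors than samples

Assumption 1 requires at least $p$ samples on each machine. For sparse signals and penalties of the usual order, it can be replaced by a condition on small sets of predictors.

**Theorem 5.** *Let $K\ge3$, let the columns of each design be in general position, and let $\beta$ have at most $s\ge1$ nonzero entries. Suppose that $\lambda\ge16\sqrt{\log(4pK)}$ and that*
$$\kappa^{-1}I\preceq(\Sigma_k)_{B,B}\preceq I\qquad\text{for all }k\text{ and all }|B|\le38\kappa Ks .$$
*Let $F=E$ be the union of the local supports. For every $j$ and $u>0$, the exact interval $\mathcal C_j$ for $\beta_j$ satisfies*
$$\mathbb P\Big(j\in E,\ \operatorname{supp}\beta\subseteq E,\ |\mathcal C_j|>2L_\alpha u/\sqrt K\Big)\le\frac C{u^2}+\frac C{pK}.$$

The proof is in Appendix C. It uses no irrepresentable condition and no lower bound on the nonzero coefficients.

## 6 Conclusion

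Three independent Lasso fits leave enough freedom in the pooled data for exact conditional inference at the unadjusted rate, in any dimension. Two fits do not. A holdout or added noise is therefore unnecessary for attaining this rate when the data are distributed over at least three machines.

The results have limits. Our constants are polynomial in $\kappa$ but large, so the bounds describe rates and do not predict numerical lengths. We assume Gaussian errors with known variance, and we do not cover the generalized linear models of Liu and Panigrahi (2023). Algorithm 1 communicates more than their procedure, and its pivot must be evaluated by integration or sampling. Finally, we do not know whether $\sqrt{\log p}$ is the exact worst-case order for two machines.

## Appendix A. Proofs for Section 4.1

We first fix notation for one machine and omit its index. Write $x=\Sigma\beta+\xi$ and $\xi=\Sigma^{1/2}g$, with $g$ standard Gaussian. Let $b$ be the Lasso solution, and set $\gamma=x-\Sigma b$ and $t=b+\gamma$. The optimality conditions say that $\gamma_j$ is $t_j$ clipped to $[-\lambda,\lambda]$. Hence $t\mapsto x=\Sigma b+\gamma$ is a continuous, piecewise affine bijection.

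A *cell* is the set of $x$ that produce a given sign vector. In the coordinates $t$ it is a box, each side of which is $(-\infty,-\lambda)$, $[-\lambda,\lambda]$ or $(\lambda,\infty)$. Let $G$ be diagonal with entries $G_j=1\{|t_j|>\lambda\}$. The Jacobian $\partial x/\partial t$ is
$$Q=I+(\Sigma-I)G,\qquad\text{and}\qquad \|Q\|_{\rm op}\le2,\quad\|Q^{-1}\|_{\rm op}\le\kappa. \tag{2}$$
These bounds hold for every diagonal $G$ with entries in $[0,1]$, because $\|\Sigma-I\|_{\rm op}\le1-1/\kappa$. In particular, $t$ is $\kappa$-Lipschitz in $x$. Put $D_j=\big||t_j|-\lambda\big|$.

Call a function of $x$ *regular* if it is bounded and Lipschitz, and agrees on each cell with a smooth function whose derivatives are all bounded. Call a regular vector field $v$ *tangent* if, for each $j$, $(Q^{-1}v)_j=0$ wherever $D_j$ is below some positive constant. For regular fields $v$ and $r$, define
$$\mathcal Dv=v^\top\Sigma^{-1}\xi-\operatorname{div}v,\qquad a=Q^{-1}r,\qquad n_w(r)^2=\sum_ja_j^2\,1\{D_j\le w\}.$$

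We use two choices of a measure $\mu$ and a scale $\bar h$:

- **Case (a):** $\mu$ is the law of $x$, and $\bar h=1/\kappa$.
- **Case (b):** $\mu$ is the law of $x$ given one cell, and $\bar h=1/(\kappa\Lambda_k)$.

In both cases let $\mathcal E_h(r)=\mathbb E_\mu[\|r\|^2+h^2\|\nabla r\|^2]$. The next three lemmas are proved in Appendix A.3.

**Lemma 6.** *Let $v$ be tangent, let $A$ be a cell, and let $f$ be smooth and bounded with bounded gradient. Then*
$$\mathbb E[1_A\,v^\top\nabla f]=\mathbb E[1_Af\,\mathcal Dv],\qquad \mathbb E[1_A(\mathcal Dv)^2]\le\mathbb E\big[1_A(\kappa\|v\|^2+\|\nabla v\|^2)\big].$$

**Lemma 7.** *For $0<w\le1/\kappa$ there is a regular matrix field $T_w$ such that, for every regular $r$, the field $r-T_wr$ is tangent and, almost everywhere,*
$$\|T_wr\|^2+w^2\|\nabla(T_wr)\|^2\le C\big(n_w(r)^2+w^2\|\nabla r\|^2\big).$$

**Lemma 8.** *In both cases, for $0<h\le\bar h$, $0<\theta\le1$ and regular $r$,*
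$$\mathbb E_\mu\, n_{\theta h}(r)^2\le C\theta\log(e/\theta)\,\mathcal E_h(r).$$

### A.1 Proof of Theorem 1

Lemmas 7 and 8 give, for $h\le\bar h$,
$$\mathcal E_{\theta h}(T_{\theta h}r)\le q\,\mathcal E_h(r),\qquad q=C\theta\log(e/\theta). \tag{3}$$
Fix $\theta=\theta(\kappa)$ so small that $q^{3/2}\le\theta/2$.

Consider machines $1,2,3$ under the product of their measures, all in case (a) or all in case (b). Let $h_0$ be the smallest of their scales $\bar h$. Start from the constant field $r_0=\eta$. For $m=3n+k$, with $n\ge0$ and $k\in\{1,2,3\}$, define
$$w_m=\theta^{n+1}h_0,\qquad r_m=T^{(k)}_{w_m}(x_k)\,r_{m-1},\qquad v_m=r_{m-1}-r_m .$$
Each entry of $r_m$ is a finite sum of products of regular functions of $x_1$, $x_2$ and $x_3$. As a function of $x_k$, the field $v_m$ is tangent.

For $\mathcal I\subseteq\{1,2,3\}$, let $\nabla_{\mathcal I}r$ be the array of mixed derivatives with one derivative in each $x_k$, $k\in\mathcal I$. Define
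$$\mathcal E_{h_1,h_2,h_3}(r)=\sum_{\mathcal I}\Big(\prod_{k\in\mathcal I}h_k^2\Big)\mathbb E\|\nabla_{\mathcal I}r\|^2 .$$
Multiplication by $T^{(k)}_w(x_k)$ commutes with differentiation in the other two variables. Freeze those variables, and apply (3) to $r$ and to each of its mixed derivatives in them. This shows that multiplying by $T^{(k)}_{\theta h_k}$, while replacing $h_k$ by $\theta h_k$, multiplies $\mathcal E_{h_1,h_2,h_3}$ by at most $q$.

The initial value is $\mathcal E_{h_0,h_0,h_0}(\eta)=\|\eta\|^2$. By induction,
$$\mathbb E\|r_m\|^2\le q^m\|\eta\|^2,\qquad \mathbb E\big[\|v_m\|^2+w_m^2\|\nabla_kv_m\|^2\big]\le4q^{m-1}\|\eta\|^2 .$$
Let $\mathcal D_k$ denote $\mathcal D$ acting in $x_k$. By Lemma 6 and the choice of $\theta$,
$$\|\mathcal D_kv_m\|_{L^2}\le\frac{2\sqrt\kappa\,q^{(m-1)/2}\|\eta\|}{w_m}\le\frac{2\sqrt\kappa\,\|\eta\|}{\theta h_0}\,2^{-n}.$$
Thus $W=\sum_m\mathcal D_kv_m$ converges in $L^2$, and $\mathbb EW^2\le C\|\eta\|^2/h_0^2$.

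Let $f$ be smooth and compactly supported. The gradient of $f(S)$ in any $x_k$ is $\nabla f(S)$, and the machines are independent given $M$. Lemma 6 therefore gives $\mathbb E[v_m^\top\nabla f(S)\mid M]=\mathbb E[f(S)\mathcal D_kv_m\mid M]$. Since $\sum_mv_m=\eta$ in $L^2$,
$$\mathbb E[\partial_\eta f(S)\mid M]=\mathbb E[f(S)W\mid M]. \tag{4}$$
The same argument with $f=1$ gives $\mathbb E[W\mid M]=0$.

Construct such a variable for each of $\lfloor K/3\rfloor\ge K/5$ disjoint triples of machines, and let $\overline W$ be their average. These variables are conditionally independent and centered, and $\overline W$ also satisfies (4). That identity says that $\partial_\eta\pi_M(s)=-\mathbb E[\overline W\mid S=s,M]\,\pi_M(s)$ weakly. Hence
$$\eta^\top\mathcal J(M)\eta\le\mathbb E[\overline W^2\mid M].$$

In case (a), $\mathbb E\overline W^2\le C\|\eta\|^2/K$, which proves (i). In case (b), $h_0^{-2}\le\kappa^2\sum\Lambda_k^2$, with the sum over the triple. So $\mathbb E[\overline W^2\mid M]\le C\Lambda^2\|\eta\|^2/K$. Finally, all coordinates of $\xi_k$ and $\Sigma_k^{-1}\xi_k$ are centered Gaussians with variance at most $\kappa$. Jensen's inequality and the Gaussian maximal inequality give $\mathbb E\Lambda^2\le C\log(2p)$. ∎

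### A.2 Proofs of Proposition 2 and Corollary 3

Condition on $M$, and let $\pi$ be the density of $S_F$. For $\delta>0$ put
$$H(\delta)^2=\int\big(\sqrt{\pi(s)}-\sqrt{\pi(s-\delta\eta)}\big)^2ds .$$
We first show, using only log-concavity, that
$$\mathbb P(|\mathcal C|>2L_\alpha/\delta\mid M)\le8H(\delta)^2. \tag{5}$$

Let $f$ be the true density of $U$ given $Z$. Suppose that $f(U-\delta)\ge f(U)/4$, and put $c=(\log4)/\delta$. Log-concavity gives
$$f(U+v)\le f(U)e^{cv}\quad(v\ge0),\qquad f(U-v)\ge f(U)e^{-cv}\quad(0\le v\le\delta).$$
Take $\psi'=\psi-c-d$ with $d>0$. The unnormalized density $e^{(\psi'-\psi)(u-U)}f(u)/f(U)$ has mass at most $1/d$ to the right of $U$. It has mass at least $(e^{d\delta}-1)/d$ to the left. Therefore $1-\Pi_{\psi'}(U)\le e^{-d\delta}$, and the lower endpoint of $\mathcal C$ is at least $\psi-L_\alpha/\delta$.

Symmetrically, $f(U+\delta)\ge f(U)/4$ bounds the upper endpoint by $\psi+L_\alpha/\delta$. Wherever $\pi(s\pm\delta\eta)<\pi(s)/4$, we have $\pi(s)\le4(\sqrt{\pi(s)}-\sqrt{\pi(s\pm\delta\eta)})^2$. Integrating over these two sets proves (5).

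Fisher information decreases under marginalization, so $\int(\partial_\eta\sqrt\pi)^2\le J/4$. Hence $H(\delta)^2\le\delta^2J/4$. Taking $\delta=1/u$ in (5) gives the tail bound, and integrating it gives the expectation bound. Also $\widehat\psi-\psi=-\partial_\eta\log\pi(S_F)$, which has mean zero and variance at most $J$. This proves Proposition 2.

Parts (i) and (ii) of Corollary 3 follow from Theorem 1 and Jensen's inequality. In (iii), the target vectors $\eta_j$ are the columns of $\bar\Sigma_{\cdot,E}\bar\Sigma_{E,E}^{-1}$, whose operator norm is at most $\kappa$. Thus
$$\sum_{j\in E}\big(\eta_j^\top\mathcal J\eta_j\big)^{1/2}\le\kappa\big(|E|\operatorname{tr}\mathcal J\big)^{1/2}.$$
Apply Cauchy–Schwarz and $\mathbb E\operatorname{tr}\mathcal J\le Cp/K$. ∎

### A.3 Supporting results

**Proof of Lemma 6.** The rows of $Q^{-1}$ are normal to the faces of $A$. The divergence theorem therefore has no boundary term, which gives the first identity. The identity also holds for $f=\mathcal Dv$, which is smooth on $A$ with polynomial growth. Differentiation gives
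$$v^\top\nabla(\mathcal Dv)=v^\top\Sigma^{-1}v+\operatorname{tr}\big((\nabla v)^2\big)+\mathcal D\big((\nabla v)v\big).$$
Since $Q$ is constant on $A$, the normal component of $(\nabla v)v$ also vanishes near each face. The last term thus integrates to zero over $A$. The other two are at most $\kappa\|v\|^2$ and $\|\nabla v\|^2$. ∎

**Proof of Lemma 7.** Choose smooth functions $\chi_j$ and $\tilde G_j$ of $t_j$, with values in $[0,1]$ and first derivatives bounded by $3/w$, such that:

- $\chi_j=1$ when $D_j\le w/2$, and $\chi_j=0$ when $D_j\ge w$;
- $\tilde G_j=G_j$ when $D_j\ge w/2$.

Let $\chi$ and $\tilde G$ be the corresponding diagonal matrices, and set
$$\tilde Q=I+(\Sigma-I)\tilde G,\qquad T_w=\tilde Q\chi\tilde Q^{-1},\qquad\tilde a=\tilde Q^{-1}r .$$
Then $T_w$ is regular, and $r-T_wr=\tilde Q(I-\chi)\tilde a=Q(I-\chi)\tilde a$ is tangent.

We have $\tilde a-a=\tilde Q^{-1}(\Sigma-I)(G-\tilde G)a$, so $\|\tilde a-a\|\le\kappa n_w(r)$. Consequently
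$$\sum_j\tilde a_j^2\,1\{D_j\le w\}\le Cn_w(r)^2 ,$$
which bounds $\|T_wr\|^2$. Next,
$$\frac{\partial T_w}{\partial t_j}\,r=\tilde a_j\Big[\chi_j'\,\tilde Qe_j+\tilde G_j'\,(\chi_jI-T_w)(\Sigma-I)e_j\Big].$$
By (2), this vector has norm at most $Cw^{-1}|\tilde a_j|1\{D_j\le w\}$. Sum the squares over $j$ and use $\|\partial t/\partial x\|_{\rm op}\le\kappa$. The remaining term of the product rule satisfies $\|T_w\nabla r\|\le2\kappa\|\nabla r\|$. ∎

Case (a) of Lemma 8 has a further difficulty. The vector $Q^{-1}r$ depends on the active set, so it might concentrate on coordinates where the noise is unusually large. The next lemma rules this out.

**Lemma 9.** *Let $r$ be a fixed vector and $a=Q^{-1}r$. Under the unconditional law, for every $\beta$ and every $\lambda>0$,*
$$\sum_j\frac{\|\mathbb E[a_j^2\,g]\|^2}{\mathbb E a_j^2}\le C\|r\|^2,$$
*where $0/0=0$.*

**Proof.** *Step 1: an auxiliary observation.* Let $\tau=(b,\gamma)\in\mathbb R^{2p}$ and $\tau_i=(b_i,\gamma_i)$. Put $\Theta=2\kappa I-\operatorname{diag}(\Sigma,\Sigma^{-1})$, so that $\kappa I\preceq\Theta\preceq2\kappa I$. Define
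$$y=\tau+\Theta^{-1/2}g',\qquad f_j(y)=\mathbb E[a_j^2\mid y],$$
where $g'$ is an independent standard Gaussian vector. Consider
$$\hat g=\Sigma^{-1/2}\big([\Sigma\ \ I]\,y-\Sigma\beta\big).$$
This vector equals $g$ plus a linear function of $g'$ with operator norm at most $C$. Hence $\mathbb E[a_j^2g]=\mathbb E[f_j(y)\hat g]$. The map $(g,g')\mapsto y$ is $C$-Lipschitz, so Gaussian integration by parts gives $\|\mathbb E[a_j^2g]\|\le C\,\mathbb E\|\nabla f_j\|$. By Cauchy–Schwarz, it suffices to prove
$$\mathbb E\sum_j\|\nabla f_j\|^2/f_j\le C\|r\|^2. \tag{6}$$

The density of $t$ is proportional to
$$\det Q\cdot\exp\big(-\tfrac12b^\top\Sigma b-\tfrac12\gamma^\top\Sigma^{-1}\gamma-b^\top\gamma+\beta^\top\Sigma b+\beta^\top\gamma\big).$$
Multiplying by the likelihood of $y$ cancels all interactions in the exponent. The law $\nu$ of $t$ given $y$ is therefore proportional to $\det Q\prod_i\nu_i(dt_i)$, for probability measures $\nu_i$ that depend on $y$. Set
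$$\bar G_i=\nu_i(G_i=1),\qquad\Delta_i=\mathbb E_{\nu_i}[\tau_i\mid G_i=1]-\mathbb E_{\nu_i}[\tau_i\mid G_i=0].$$
Both $a$ and $\det Q$ depend only on $G$. It follows that
$$\nabla f_j=\Theta\operatorname{Cov}_\nu(a_j^2,\tau),\qquad\operatorname{Cov}_\nu(a_j^2,\tau_i)=\Delta_i\operatorname{Cov}_\nu(a_j^2,G_i). \tag{7}$$

*Step 2: a covariance identity.* Let $\bar Q=I+(\Sigma-I)\bar G$ and $N=Q^{-1}\Sigma$. Note that $Ne_i=e_i$ when $G_i=1$. Multiply the identity $\bar Q^\top G-\bar GQ=G-\bar G$ by $\bar Q^{-\top}$ on the left and by $N$ on the right. Its $(i,i)$ entry becomes
$$G_i=(\bar Q^{-\top}\bar G\Sigma)_{ii}+\sum_l(\bar Q^{-1})_{li}V_{li},\qquad V_{li}=(G_l-\bar G_l)N_{li}. \tag{8}$$
Only column $l$ of $Q$ depends on $G_l$. By Cramer's rule, $N_{li}\det Q$ does not depend on $G_l$. Hence, under $\nu$, $V_{li}$ has mean zero given $G_{-l}$.

Let the superscript $\oplus l$ denote the value after flipping $G_l$. For a centered variable $V$ on a two-point space, both points contribute equally to $\mathbb E|V|$. Factoring the difference of the two values of $a_j^2$ therefore gives
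$$|\mathbb E_\nu[a_j^2V_{li}]|\le\mathbb E_\nu\big[|a_j|\,|a_j^{\oplus l}-a_j|\,|V_{li}|\big].$$

In (8), the term $l=i$ contains the factor $G_i-\bar G_i$. The terms $l\ne i$ vanish if $G_i=1$. If $G_i=0$, use
$$\bar Q^{-1}e_i=e_i+\bar G_i\,\bar Q^{-1}(I-\Sigma)e_i .$$
This shows that the coefficients $(\bar Q^{-1})_{li}$, $l\ne i$, have Euclidean norm at most $\kappa\bar G_i=\kappa|G_i-\bar G_i|$. Put $R_i=\|\Delta_i\|\,|G_i-\bar G_i|$. Cauchy–Schwarz, first in $l$ and then under $\nu$, gives
$$\|\operatorname{Cov}_\nu(a_j^2,\tau_i)\|^2\le4\kappa^2f_j\,\mathbb E_\nu\Big[R_i^2\sum_lN_{li}^2(a_j^{\oplus l}-a_j)^2\Big].$$
Also $a^{\oplus l}-a=\pm a_l(Q^{\oplus l})^{-1}(\Sigma-I)e_l$, so $\|a^{\oplus l}-a\|\le\kappa|a_l|$. Summing over $i$ and $j$ and using (7), we obtain
$$\mathbb E\sum_j\frac{\|\nabla f_j\|^2}{f_j}\le C\sum_i\mathbb E[R_i^2\Omega_i],\qquad\Omega_i=\sum_lN_{li}^2a_l^2. \tag{9}$$

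*Step 3: removing $R_i$.* Let $p_i=\mathbb P(G_i=1\mid y,t_{-i})$. The determinant of $Q$ is the principal minor of $\Sigma$ on the active set. Activating coordinate $i$ multiplies it by a Schur complement in $[1/\kappa,1]$. Thus $p_i\le\bar G_i\le\kappa p_i$, and
$$\mathbb E[R_i^2\mid y,t_{-i}]\le(1+\kappa)\,p_i(1-p_i)\|\Delta_i\|^2\le(1+\kappa)\,\mathbb E\big[\|\tau_i-y_i\|^2\mid y,t_{-i}\big].$$
Here $y_i\in\mathbb R^2$ is the block of $y$ corresponding to $\tau_i$. The last step holds because $p_i(1-p_i)\|\Delta_i\|^2$ is the part of the conditional variance of $\tau_i$ explained by $G_i$.

The noise $y-\tau$ is independent of $t$, so $\mathbb E[R_i^2\mid t_{-i}]\le2(1+\kappa)/\kappa\le4$. The sum $\Omega_i+\Omega_i^{\oplus i}$ depends only on $t_{-i}$. Therefore
$$\mathbb E[R_i^2\Omega_i]\le4\,\mathbb E[\Omega_i+\Omega_i^{\oplus i}].$$

Finally, let $P=Q^{-1}(\Sigma-I)$. Then $N^{\oplus i}e_i=Ne_i\pm N^{\oplus i}_{ii}Pe_i$, and all entries of $N^{\oplus i}$ are at most $\kappa$ in absolute value. Together with $\|a^{\oplus i}-a\|\le\kappa|a_i|$, this gives
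$$\Omega_i+\Omega_i^{\oplus i}\le Ca_i^2+C\sum_l(N_{li}^2+P_{li}^2)a_l^2 .$$
The rows of $N$ and $P$ have norm at most $\kappa$. The sum over $i$ is thus at most $C\|a\|^2\le C\|r\|^2$. With (9), this proves (6). ∎

**Proof of Lemma 8.** Put $w=\theta h$ and $\ell_j=(Qe_j)^\top\Sigma^{-1}\xi$. Thus $\ell_j$ is $\xi_j$ if $G_j=1$, and $(\Sigma^{-1}\xi)_j$ otherwise. Within a cell, $-\ell_j$ is the derivative of the log density in $t_j$. Moreover, $|\partial\ell_j/\partial t_j|\le\kappa$ and $\|Qe_j\|\le1$.

*Step 1: integration across a face.* Fix a cell $A$ and a finite endpoint of its $j$th side. Let $d$ be the distance of $t_j$ from this endpoint. Let $\phi(d)$ rise linearly from $0$ to $w$ on $[0,w]$, fall linearly to $0$ on $[w,w+h]$, and vanish afterwards. Its support fits in the side because $w+h\le2\lambda$. For bounded Lipschitz $u\ge0$ on $A$, integrating $\phi'u$ by parts gives
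$$\mathbb E[1_Au\,1\{d\le w\}]\le w\,\mathbb E\Big[1_A\Big(\frac uh+\Big|\frac{\partial u}{\partial t_j}\Big|+u|\ell_j|\Big)\Big].$$
Take $u=a_j^2(1-w|\ell_j|)_+$. Both $a_j^2-u$ and $wu|\ell_j|$ are at most $a_j^2\min(1,w|\ell_j|)$. Also $|\partial u/\partial t_j|\le2|a_j|\|\nabla a_j\|+\kappa wa_j^2$, and $\|\nabla a\|\le\kappa\|\nabla r\|$ within $A$. Sum over endpoints and over $j$, and in case (a) also over cells. This gives
$$\mathbb E_\mu n_w(r)^2\le C\theta\,\mathcal E_h(r)+C\sum_j\mathbb E_\mu\big[a_j^2\min(1,w|\ell_j|)\big]. \tag{10}$$

*Step 2: case (b).* A Gaussian law with covariance at most $I$, conditioned on a convex set, satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|^2$ (Bobkov and Ledoux, 2000). By the Herbst argument, it also satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}$ for $L$-Lipschitz $f$.

The function $\ell_j^0=\ell_j-\mathbb E_\mu\ell_j$ is $\kappa$-Lipschitz on the cell. The variational inequality for entropy gives
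$$h^{-1}\mathbb E_\mu[a_j^2|\ell_j^0|]\le2\,\mathbb E_\mu\|\nabla a_j\|^2+\Big(\log2+\frac{\kappa^2}{2h^2}\Big)\mathbb E_\mu a_j^2 .$$
Since $|\mathbb E_\mu\ell_j|\le\Lambda_k\le1/h$, we get $w\sum_j\mathbb E_\mu[a_j^2|\ell_j|]\le C\theta\,\mathcal E_h(r)$. Now apply (10).

*Step 3: case (a).* We claim that, for any fixed unit vectors $u_j$ and any $L>0$,
$$\Psi(L):=\sum_j\mathbb E\big[a_j^2\,1\{|u_j^\top g|>L\}\big]\le C\min\{1,(hL)^{-1}\}\,\mathcal E_h(r). \tag{11}$$
This is immediate for $L\le4/h$. For larger $L$, set $s^2=h/L\le1/4$ and $\rho=\sqrt{1-s^2}$. Write $g=\rho z+sz'$, with $z$ and $z'$ independent standard Gaussian vectors.

Regard $r$ and $Q$ as functions of $g$, which does not increase $\|\nabla r\|$. The Hermite expansion gives
$$\mathbb E\|r(g)-r(z)\|^2\le2(1-\rho)\,\mathbb E\|\nabla r\|^2\le2s^2\,\mathbb E\|\nabla r\|^2 .$$
Let $\bar a=Q(g)^{-1}r(z)$ and $\varphi_j(z)=\mathbb E[\bar a_j^2\mid z]$. Given $g$ with $|u_j^\top g|>L$, the event $|u_j^\top z|>L/2$ has probability at least $1/2$. Using $a_j^2\le2(a_j-\bar a_j)^2+2\bar a_j^2$, we find
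$$\Psi(L)\le Cs^2\,\mathbb E\|\nabla r\|^2+\frac{16}{L^2}\sum_j\mathbb E\big[\varphi_j(z)(u_j^\top z)^2\big]. \tag{12}$$
Gaussian integration by parts and Young's inequality give
$$\mathbb E[\varphi_j(u_j^\top z)^2]\le2\,\mathbb E\varphi_j+\mathbb E\big[\|\nabla\varphi_j\|^2/\varphi_j\big].$$
The gradient is
$$\nabla\varphi_j=2\,\mathbb E\big[\bar a_j\,(Q(g)^{-1}\nabla r(z))^\top e_j\mid z\big]+\frac\rho s\,\mathbb E[\bar a_j^2z'\mid z].$$

Given $z$, the vector $r(z)$ is fixed and $x/s$ is Gaussian with covariance $\Sigma$. The pairs $(x,\lambda)$ and $(x/s,\lambda/s)$ have the same active set. Lemma 9 therefore applies conditionally to the second term. Cauchy–Schwarz handles the first term, and so
$$\sum_j\|\nabla\varphi_j\|^2/\varphi_j\le C\big(\|\nabla r(z)\|^2+s^{-2}\|r(z)\|^2\big).$$
Substitution in (12) gives
$$\Psi(L)\le C(s^2+L^{-2})\,\mathbb E\|\nabla r\|^2+C(sL)^{-2}\,\mathbb E\|r\|^2 .$$
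With $s^2=h/L$ and $hL>4$, this proves (11).

Integrating (11) yields
$$\sum_j\mathbb E\big[a_j^2\min(1,w|u_j^\top g|)\big]=\int_0^1\Psi(v/w)\,dv\le C\theta\log(e/\theta)\,\mathcal E_h(r).$$
Each $\ell_j$ equals one of two fixed linear functions of $g$, both of norm at most $\sqrt\kappa$. Apply the last bound to each of these two families, and substitute in (10). ∎

## Appendix B. Proofs for Section 4.2

**Proof of Theorem 4.** For $\Sigma_k=I$, the Lasso thresholds the independent variables $x_{k,j}\sim N(\beta_j,1)$. Let $B$ be the set of coordinates selected with positive sign by every machine, and let $n=|B|$. Condition on $M$. We consider signals supported on $B$, with $\beta_j=-\rho_j\le0$.

For $j\in B$, the $K$ excesses $x_{k,j}-\lambda$ are independent with density $e^{-v^2/2-(\lambda+\rho_j)v}/\zeta(\rho_j)$ on $v>0$. The remaining data are independent of them, with a law free of $\rho_j$. For $\lambda\ge1$, Mills' inequalities give
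$$(\lambda+\rho+1)^{-1}\le\zeta(\rho)\le(\lambda+\rho)^{-1}.$$
Let $\mathcal L_\rho$ be the likelihood ratio for one coordinate against $\rho=0$. Then
$$\mathbb E_0[\mathcal L_\rho\mathcal L_{\rho'}]=\Big(\frac{\zeta(0)\,\zeta(\rho+\rho')}{\zeta(\rho)\,\zeta(\rho')}\Big)^K. \tag{13}$$
For $\lambda=1$ and $\rho,\rho'\ge1$, this is at most $(3\min(\rho,\rho'))^K$.

Suppose that a prior on such signals gives $\psi\le-d$ with probability at least $1-\epsilon/3$. Suppose also that the resulting mixture is within $\epsilon/3$ in total variation of the conditional law at $\beta=0$. By (1), under the mixture $\mathcal C$ meets $(-\infty,-d]$ with probability at least $1-\alpha-\epsilon/3$. At $\beta=0$, it contains $0$ with probability at least $1-\alpha$. Therefore
$$\mathbb P_0(|\mathcal C|\ge d\mid M)\ge1-2\alpha-2\epsilon/3 .$$
It remains to construct such priors on a set of outcomes whose probability tends to one. In (i) and (ii) we may assume $n\ge p/50$, because $\mathbb P(N(0,1)>1)^2>1/50$. Below, $c_0>0$ is a sufficiently small constant.

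*(i)* Fix $m$ with $e^{-m}\le\epsilon/3$. Independently for $j\in B$, let $\rho_j=c_0^2n/m^2$ with probability $m/n$, and $\rho_j=0$ otherwise. By (13), the $\chi^2$ divergence per coordinate is at most $3c_0^2/n$. The total is at most $e^{3c_0^2}-1$. With probability at least $1-e^{-m}$, some $\rho_j$ is nonzero. We may thus take $d=c_0^2n/(m^2\sqrt p)$, which is of order $\sqrt p$.

*(ii)* Let $m=\lfloor\tfrac12\log_2n\rfloor$ and $\omega=c_0/\sqrt{nm}$. Independently for $j\in B$, let $\rho_j=2^i$ with probability $\omega2^{-i}$ for $i\in[m]$, and $\rho_j=0$ otherwise. By (13), the $\chi^2$ divergence per coordinate is at most
$$9\omega^2\sum_{i,i'\in[m]}2^{-|i-i'|}\le27c_0^2/n .$$
The total is at most $e^{27c_0^2}-1$. The sum $\sum_j\rho_j$ has mean $c_0\sqrt{nm}$ and variance at most $2c_0n/\sqrt m$. It exceeds half its mean with probability tending to one. We may take $d=\tfrac12c_0\sqrt{nm/p}$, which is of order $\sqrt{\log p}$.

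*(iii)* Choose $\lambda$ so that $\mathbb P(N(0,1)>\lambda)^K=p^{-1/2}$. Then $\lambda\sim\sqrt{(\log p)/K}$, and $B$ is nonempty with probability tending to one. Let $j(M)$ be its smallest element. Use the single alternative $\rho_j=c_0\lambda$ at that coordinate. By (13), its $\chi^2$ divergence tends to $\{(1+c_0)^2/(1+2c_0)\}^K-1$, which is small. We may take $d=c_0\lambda$. ∎

**Remark (a single coefficient).** On each machine, take orthonormal vectors $X_0,Z_1,\dots,Z_p$ and use the predictors $X_0$ and $X_j=Z_j+p^{-1/2}X_0$. Keep $\lambda=1$. After dividing the design and the penalty by $\sqrt3$, Assumption 1 holds with $\kappa=8$.

When $X_0$ is selected with positive sign, the other Lasso coefficients soft-threshold $Z_j^\top Y+p^{-1/2}$. Shift the signals in the proof by $-p^{-1/2}$ in every coordinate, and hold $\vartheta=\beta_0+p^{-1/2}\sum_{j\ge1}\beta_j$ fixed. For fixed $p$, the proof involves finitely many signals and outcomes. The conditional probability that $X_0$ is selected positively tends to one for all of them as $\vartheta\to\infty$. An interval for $\beta_0$ gives an interval of the same length for $\vartheta-\beta_0$. For large $\vartheta$, the bounds (i) and (ii) therefore hold for the coefficient $\beta_0$ at the shifted null signal.

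## Appendix C. Proof of Theorem 5

Fix a machine and omit its index. The Lasso residual is the projection of $Y$ onto the convex set $\{v:\|X^\top v\|_\infty\le\lambda\}$. Each coordinate of $\gamma=X^\top(Y-X\widehat\beta)$ is thus $1$-Lipschitz in $Y$. By Gaussian concentration, the inequalities
$$\|\gamma-\mathbb E\gamma\|_\infty\le\lambda/8,\qquad\|X^\top\varepsilon\|_\infty\le\lambda/8 \tag{14}$$
hold on all machines, except with probability at most $4pKe^{-\lambda^2/128}\le\epsilon:=1/(4pK)$.

On (14) we use the argument of Bickel, Ritov and Tsybakov (2009). Let $A=\operatorname{supp}\beta$ and $v=\widehat\beta-\beta$. The optimality conditions give
$$\|Xv\|^2=v^\top(X^\top\varepsilon-\gamma)\le\tfrac32\lambda\sqrt s\,\|v_A\|-\tfrac12\lambda\|v_{A^c}\|_1 .$$
Sort the coordinates outside $A$ by magnitude, and divide them into blocks of size $m=\lceil9\kappa s\rceil$. The eigenvalue condition gives
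$$\|v_A\|\le\sqrt\kappa\,\big(\|Xv\|+\|v_{A^c}\|_1/\sqrt m\big).$$
Together these imply $\|Xv\|\le\tfrac32\lambda\sqrt{\kappa s}$.

Define the deterministic set $B_k=\{l:|\mathbb E\gamma_l|>\lambda/2\}$. On (14), each $l\in B_k$ has $|X_l^\top Xv|>\lambda/4$. If $B_k$ contained $\lceil36\kappa s\rceil$ indices, the upper eigenvalue bound would give $\|Xv\|^2>\tfrac94\lambda^2\kappa s$, a contradiction. Hence
$$B=A\cup\{j\}\cup\bigcup_kB_k$$
has at most $38\kappa Ks$ elements. On (14), $|\gamma_l|<\lambda$ for all $l\notin B$. Every machine then has the same solution as the Lasso restricted to $B$, and Theorem 1 applies to this restricted problem.

Consider the outcomes with $A\cup\{j\}\subseteq E\subseteq B$. On these outcomes, let $\pi$ and $\bar\pi$ be the joint subprobability densities of $(M,S_E)$ in the original and restricted problems. The preceding coupling gives
$$\|\sqrt\pi-\sqrt{\bar\pi}\|_{L^2}^2\le\|\pi-\bar\pi\|_{L^1}\le2\epsilon .$$
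Let $H(\delta)$ and $\bar H(\delta)$ be the $L^2$ distances between these square roots and their translates by $\delta e_j$. As in Appendix A.2, Theorem 1(i) gives $\bar H(\delta)^2\le C\delta^2/K$. Translation is an isometry, so
$$H(\delta)\le\bar H(\delta)+2\sqrt{2\epsilon}.$$

In the original problem, selection events are polyhedra in the responses (Lee et al., 2016). The conditional law of $S_E$ is therefore log-concave, and (5) applies to each outcome. Sum (5) over the outcomes considered, weighted by their probabilities, with $\delta=\sqrt K/u$. Adding $\mathbb P(E\not\subseteq B)\le\epsilon$ completes the proof. ∎
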